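# Order 3/2 at Nonsmooth Minima: Optimal with Random Points, Impossible with Quasi-Random Ones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of functions that agree near each global minimum, up to a remainder of the next order, with an unknown positively homogeneous function, such as a power of an unknown norm. These functions may be nonsmooth, multimodal and discontinuous. A randomized memetic algorithm with $(d+1)(d+2)+2$ evaluations per generation is proved to converge globally, almost surely, with order 3/2. In every dimension $d\ge2$ this order is optimal, whatever the population size, even if gradients and Hessians are supplied. Deterministic algorithms, quasi-random ones included, cannot exceed order 1. On the convex part of the class, their local cost for accuracy $\varepsilon$ is $\Theta(\sqrt{\log(1/\varepsilon)})$ evaluations, against $\Theta(\log\log(1/\varepsilon))$ with random points.

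## Categories and Subject Descriptors

G.1.6 [**Numerical Analysis**]: Optimization; F.2.1 [**Analysis of Algorithms and Problem Complexity**]: Numerical Algorithms and Problems

## General Terms

Algorithms, Theory

## 1. INTRODUCTION

Evolution strategies are valued because they do not need a smooth fitness function. Their theory reflects this: linear convergence is proved on classes of positively homogeneous functions [1] and of strongly convex functions [17]. With comparisons alone and a bounded population, linear convergence is also the limit [20]. Surrogate models can go faster by using fitness values, but they usually rely on a quadratic shape at the optimum [2, 9].

Auger, Schoenauer and Teytaud [2] fit a quadratic model on $\Theta(d^2)$ quasi-random points and couple it with random exploration. They prove almost sure global convergence of order 3/2, and they credit this order to the derandomized sample. Their work raises three questions. Does the speed survive on the nonsmooth functions for which evolutionary methods are intended? Is 3/2 a true limit? Does derandomization help?

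We answer them for functions with an expansion
$$f(x)=f^*+h(x-x^*)+O(|x-x^*|^{p+1}),\tag{1}$$
where $h$ is an unknown positively homogeneous function of unknown degree $p$. The setting of [2] is the case where $h$ is a quadratic form. Here $h$ ranges over an infinite-dimensional class and may have a dense set of kinks. We prove the following.

1. Order 3/2 is attained globally with $\Theta(d^2)$ random points per generation (Theorem 1).
2. No algorithm has a larger order (Theorem 2).
3. No deterministic algorithm has an order larger than 1. For convex $h$ and bounded populations, the best local deterministic error after $n$ generations is $\exp(-\Theta(n^2))$ (Theorem 3).

Some hypothesis like (1) is needed, since strong convexity and a Lipschitz gradient allow only linear convergence in the worst case ([18], [7, Theorem D.1]). The known superlinear methods for nonsmooth problems use generalized derivatives, together with semismoothness or a smooth substructure [6, 16, 19]. To our knowledge, no order above 1 was known on our class from function values alone.

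Classical limits on the order of convergence concern smooth problems [4]. Recent lower bounds for exact function values mainly concern the dependence on the dimension, and are nearly the same for deterministic and randomized algorithms [14, 21]. Randomization is known to be necessary for dimension-free rates in nonsmooth nonconvex optimization [13]. The gap found here is exponential, and it already occurs for convex functions in the plane.

Our algorithm uses two earlier ideas. Locating the minimum of a homogeneous model from $d+2$ gradients, through Euler's identity, is due to Jacobson and Oksman [12]. The accuracy of finite differences of a convex function at a random point is exploited by Lee, Sidford and Vempala [15]; see also gradient sampling [5]. The lower bounds use the standard frameworks of a random instance and of a resisting oracle [18], with new constructions.

Section 2 gives a restart rule that turns local convergence into global convergence. Section 3 describes and analyzes the local algorithm. Sections 4 and 5 contain the two lower bounds. Section 6 supplies the postponed proofs, and Section 7 discusses the scope of the results.

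### Notations and definitions

The Euclidean norm is $|\cdot|$, and $B(x,r)$ is the ball of center $x$ and radius $r$. The coordinate vectors are $\mathbf e_1,\dots,\mathbf e_d$. Constants $C,c>0$ may change from line to line and never depend on the generation number.

**On algorithms.** In generation $n$, an algorithm evaluates at most $\lambda_n$ points, where $(\lambda_n)$ is a fixed nondecreasing sequence of positive integers. These points are measurable functions of all earlier answers and of a random seed. Memory and computation are unlimited. An algorithm is *deterministic* if it has no seed. This covers quasi-random designs and pseudo-random generators with a fixed seed.

Any recommended point counts as evaluated. Let $e_n$ be the distance from the set of global minimizers to the nearest point evaluated in the first $n$ generations. The *order* is at least $\tau$ if $\liminf(\log^+(1/e_n))^{1/n}\ge\tau$. It is at most $\tau$ if the $\limsup$ is at most $\tau$.

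**On the objective function.** We consider Borel functions $f:\mathbb R^d\to\mathbb R$.

**Assumption A.1.**

1. *The minimum $f^*$ is attained on a finite set $\mathcal X^*$. Outside any neighborhood of $\mathcal X^*$, the infimum of $f$ exceeds $f^*$.*
2. *At each $x^*\in\mathcal X^*$, expansion (1) holds for some $p>0$ and some $h$ with $h(tv)=t^ph(v)$ for $t\ge0$. The function $h$ is positive and locally Lipschitz away from $0$.*
3. *For $|v|\le1/4$,*
$$\int_{1/2\le|u|\le3}|\nabla h(u+v)-\nabla h(u)|\,du\le C|v|.\tag{2}$$

Condition (2) holds when $\nabla h$ has locally bounded variation away from $0$. This is the case for convex functions [8], hence for functions that are locally differences of convex functions. The latter class is closed under sums, maxima, minima and powers of positive functions [10].

Examples of (1) are nondegenerate minima of $C^3$ functions, powers of arbitrary norms, and $\|F(x)\|$ for any norm at a zero of a $C^2$ map $F$ with injective Jacobian. The remainder in (1) is arbitrary, so discontinuities and local minima may accumulate at $x^*$.

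## 2. A RESTART RULE THAT PRESERVES THE ORDER

Consider a randomized local algorithm that produces centers $X_0,X_1,\dots$ with step-sizes
$$\sigma_{j+1}=\sigma_j^{3/2}\log(1/\sigma_j),\qquad 0<\sigma_0<1.\tag{3}$$
The numbers $s_j=\log(1/\sigma_j)$ satisfy $s_{j+1}=\frac32s_j-\log s_j\ge s_j+0.3$. Once $s_j$ is large, $s_{j+1}\ge\frac54s_j$. Thus $\sum_j(\log s_j)/s_j$ converges, and $s_j/(3/2)^j$ has a positive limit.

**Assumption A.2.** *There are $c_0,\bar\sigma>0$ with the following property. If $\sigma_0\le\bar\sigma$ and $|X_0-x^*|\le\sigma_0^2$ for some $x^*\in\mathcal X^*$, then with probability at least $c_0$ we have $|X_j-x^*|\le\sigma_j$ for all $j$.*

As in [2], the local algorithm is coupled with independent exploration. Here exploration also serves to detect runs that have lost the optimum.

ALGORITHM 1. *For $k=1,2,\dots$:*

1. *Let $n$ be the number of the coming generation. Start run $k$ from the best point evaluated so far (the origin if $k=1$), with $\sigma_0=1/\log(n+2)$.*
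2. *In each generation, evaluate the current center and one fresh standard Gaussian point, and make one local step.*
3. *End the run as soon as any of its evaluated centers satisfies $f(X_j)>f_{\rm best}+\sigma_j^{1/k}$, where $f_{\rm best}$ is the best value seen so far.*

**Lemma 1.** *Under A.1 and A.2, almost surely there is $c>0$ such that, for all large $n$, the best point after $n$ generations is within $\exp(-c(3/2)^n)$ of $\mathcal X^*$.*

PROOF. Write $D(x)=\operatorname{dist}(x,\mathcal X^*)$. By A.1 there is $a>0$ such that, whenever $D(x)$ or $f(x)-f^*$ is small enough,
$$f(x)-f^*\le D(x)^a,\qquad D(x)\le(f(x)-f^*)^a.\tag{4}$$
For large $n$, the first $n-1$ Gaussian points all miss $B(x^*,n^{-1/(2d)})$ with probability at most $e^{-c\sqrt n}$. Hence, almost surely, $f_{\rm best}\to f^*$, and for all large $n$ the best point before generation $n$ is within $n^{-a^2/(2d)}\le1/\log^2(n+2)$ of $\mathcal X^*$.

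Call run $k$ *well started* if $k\ge k_0$ and $D(X_0)\le\sigma_0^2$. Since $\sigma_0\le1/\log(k+2)$, we can choose $k_0\ge1/a$ so that A.2 and (4) apply to such runs. Given the past, a well started run has probability at least $c_0$ of satisfying $f(X_j)\le f^*+\sigma_j^{1/k}$ for all $j$, in which case it never ends. So there are almost surely finitely many well started runs. Every sufficiently late run is well started, so there is a last run.

This run never meets the test in step 3. As $f_{\rm best}\to f^*$, it satisfies $f(X_j)\le f^*+\sigma_j^{1/k}$ for every $j$. We conclude by (3) and (4). □

## 3. A RANDOM LOCAL ALGORITHM OF ORDER 3/2

If the remainder in (1) were zero, Euler's identity would give, almost everywhere,
$$\langle\nabla f(x),x\rangle=pf(x)-pf^*+\langle\nabla f(x),x^*\rangle .$$
This relation is linear in the $d+2$ unknowns $(p,-pf^*,x^*)$, whatever $h$ is. We fit it with finite differences.

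ALGORITHM 2. *At the start of a run, draw $u_1,\dots,u_{d+2}$ independently and uniformly in $\{1\le|u|\le2\}$. One step from $(X,\sigma)$ is:*

1. *Put $\omega=(\log(1/\sigma))^{-1/3}$. Draw fresh independent $W_i$ uniformly in $B(0,1)$, and set $x_i=X+\sigma(u_i+\omega W_i)$.*
2. *Compute the vectors $G_i$ with coordinates $\sigma^{-3/2}\big(f(x_i+\sigma^{3/2}\mathbf e_k)-f(x_i)\big)$.*
3. *Solve for $(q,b,Y)\in\mathbb R\times\mathbb R\times\mathbb R^d$ the system*
$$\langle G_i,x_i\rangle=qf(x_i)+b+\langle G_i,Y\rangle,\qquad 1\le i\le d+2.\tag{5}$$
4. *Move the center to $Y$, or keep it if (5) is singular. Update $\sigma$ by (3).*

No constant depending on $f$ is used.

**Theorem 1.** *Under A.1, Algorithm 2 satisfies A.2. Consequently Algorithm 1, with $(d+1)(d+2)+2$ evaluations per generation, converges globally with order at least 3/2, almost surely.*

The proof uses the following lemma.

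**Lemma 2.** *The matrix $M$ with rows $(h(u_i),1,\nabla h(u_i))$ is invertible with positive probability.*

PROOF. See Section 6.1.

PROOF OF THEOREM 1. Since $\mathcal X^*$ is finite, we may fix $x^*$. By Lemma 2 there are $K,c_0>0$ with $\mathbb P(\|M^{-1}\|\le K)\ge2c_0$. We propagate the inequality
$$|X-x^*|\le\omega\sigma.\tag{6}$$
For small $\bar\sigma$ it holds at the start, and $\omega\le1/8$ throughout.

*One step.* Assume (6) and $\|M^{-1}\|\le K$. Put
$$\delta=\sqrt\sigma,\qquad v_i=\frac{x_i-x^*}{\sigma},\qquad F(v)=\frac{f(x^*+\sigma v)-f^*}{\sigma^p},\qquad \hat G_i=\sigma^{1-p}G_i .$$
Then $F=h+O(\sigma)$ on $B(0,4)$, and $\hat G_i$ is the forward difference gradient of $F$ at $v_i$ with step $\delta$. Let $E_\delta(v)$ be the distance between $\nabla h(v)$ and the forward difference gradient of $h$ at $v$ with step $\delta$. Then
$$|\hat G_i-\nabla h(v_i)|\le E_\delta(v_i)+C\delta .$$
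Call the step *successful* if, for every $i$,
$$E_\delta(v_i)\le\delta/\omega\quad\text{and}\quad|\nabla h(v_i)-\nabla h(u_i)|\le\sqrt\omega.\tag{7}$$

With $\hat Y=(Y-x^*)/\sigma$ and $\hat b=(b+qf^*)/\sigma^p$, system (5) becomes
$$\langle\hat G_i,v_i\rangle=qF(v_i)+\hat b+\langle\hat G_i,\hat Y\rangle .$$
In a successful step its matrix differs from $M$ by $O(\sqrt\omega+\delta/\omega)$. For small $\bar\sigma$ its inverse therefore has norm at most $2K$. By Euler's identity, $(q,\hat b,\hat Y)=(p,0,0)$ leaves a residual $O(\delta/\omega)$. Hence
$$|Y-x^*|\le C\sigma^{3/2}/\omega .$$
The next parameters satisfy $\sigma'=\sigma^{3/2}\omega^{-3}$ and $\omega'\ge\omega/2$. So (6) holds at the next step if $\bar\sigma$ is small.

*Probability of failure.* Given the past and (6), $v_i$ is uniform on a ball of radius $\omega$ inside $B(u_i,2\omega)$. By Markov's inequality, (7) fails for the index $i$ with conditional probability at most
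$$\pi(u_i,\sigma)=\frac{2^d}{\operatorname{vol}B(0,2\omega)}\int_{B(u_i,2\omega)}\Big(\frac{\omega E_\delta(v)}{\delta}+\frac{|\nabla h(v)-\nabla h(u_i)|}{\sqrt\omega}\Big)dv .$$
A difference quotient is an average of partial derivatives along a segment. So (2) gives $\int_{1/2\le|v|\le3}E_\delta\le C\delta$. Averaging over $u_i$ and using (2) again, we get $\mathbb E\,\pi(u_i,\sigma)\le C\sqrt\omega$.

The step-sizes are deterministic given $\sigma_0$. Summing over the time of the first failure, the probability that $\|M^{-1}\|\le K$ and some step fails is at most $C\sum_j\sqrt{\omega_j}\le C\sqrt{\omega_0}$. This is less than $c_0$ for small $\bar\sigma$. Thus A.2 holds, and Lemma 1 applies. □

## 4. NO ALGORITHM EXCEEDS ORDER 3/2

In Algorithm 2, the exponent 3/2 comes from balancing the two errors of a finite difference. We now show that no use of memory, of larger populations or of derivatives improves it.

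**Theorem 2.** *Let $d\ge2$. There is a probability distribution on functions $f$ that satisfy A.1 with $p=2$, are 1-strongly convex and have a 3-Lipschitz gradient, with the following property. Every randomized algorithm with $\log\lambda_n=O((3/2)^n)$ almost surely has order at most 3/2. This remains true if each evaluation also returns the gradient and the Hessian, which exist away from the minimizer.*

It suffices to treat $d=2$, and then add $x_3^2+\dots+x_d^2$ to the function.

**The random function.** Let $\mathsf B$ be the tensor product of two centered cubic B-splines. For $\delta>0$, put
$$S_\delta y(x)=\sum_{\nu\in\delta\mathbb Z^2}y(\nu)\,\mathsf B((x-\nu)/\delta).$$
Fix a small $\alpha>0$, an integer $j_0\ge2$, and a small number $\rho_0$ that is a power of 2. Write $R_j=4^{-j}$ and $\delta_j=8^{-j}=R_j^{3/2}$. A *node of level $j$* is a pair $(j,\nu)$ with $j\ge j_0$ and $\nu\in\delta_j\mathbb Z^2$.

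Draw $z$ uniformly in $[0,\rho_0)^2$. With independent standard Gaussian variables $\xi_{m,\nu}$ and $g_{j,\nu}$, define
$$\psi(u)=\sum_{m\ge0}\frac{4^{-m}}{(m+1)^2}\sum_{\nu\in\mathbb Z^2}\xi_{m,\nu}\,\mathsf B(2^mu-\nu),\qquad h(v)=|v|^2\big(1+\alpha\psi(v/|v|)\big).$$
To each node attach the noisy value
$$y_j(\nu)=h(\nu-z)+\alpha|\nu-z|^3g_{j,\nu}/j.\tag{8}$$

Let $\chi$ be a smooth function equal to 1 on $B(0,1)$ and to 0 outside $B(0,2)$. Let $z_j$ be the lower left corner of the dyadic square of side $R_j/16$ containing $z$, and put $\chi_j(x)=\chi((x-z_j)/R_j)$. Finally set
$$f(x)=(1-\chi_{j_0}(x))\,|x|^2+\sum_{j\ge j_0}\big(\chi_j(x)-\chi_{j+1}(x)\big)\,S_{\delta_j}y_j(x).\tag{9}$$
The term of level $j$ is supported in the shell $R_j/5\le|x-z|\le3R_j$.

**Lemma 3.** *The parameters can be fixed so that, with probability at least 1/2, $f$ has the regularity stated in Theorem 2 and has minimizer $z$.*

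PROOF. See Section 6.2.

Say that $z$ is *$\ell$-clear* of a finite set if it is at distance at least $\ell$ from each of its points, and from each line through two of its points. Given $z$, the values (8) at $N$ distinct nodes form a Gaussian vector. Denote its mean, covariance and density by $\mu_z$, $\Sigma_z$ and $P_z$, and put $\|b\|_z=|\Sigma_z^{-1/2}b|$.

**Lemma 4.** *Let $\ell\le1/10$. Suppose that $z$ is $\ell$-clear of the positions of $N$ distinct nodes of levels at most $\log(1/\ell)$. Let $|z'-z|\le\ell$, and put*
$$\theta=C_1\sqrt N\,|z'-z|\,\ell^{-3/2}\log^3(1/\ell),$$
*where $C_1$ is a suitable constant. If $\theta\le1/2$, then for all $y\in\mathbb R^N$,*
$$\log\frac{P_z(y)}{P_{z'}(y)}\le C\theta\big(N+\|y-\mu_z\|_z^2\big).$$

PROOF. See Section 6.3.

PROOF OF THEOREM 2. We prove that the order is almost surely at most 3/2 for the function (9). Conditioning on the event of Lemma 3 then gives the theorem. By Fubini's theorem we may fix the seed.

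Fix $\tau\in(3/2,2)$ and put $a=(\tau-3/2)/10$. For a large $A$ and $n\ge1$, let $\ell_n=\exp(-A\tau^n)$, and let $\rho_n$ be the largest power of 2 not exceeding $\ell_n^{3/2+4a}$. For $n\ge0$, let $Q_n$ be the dyadic square of side $\rho_n$ containing $z$.

*Step 1: a better informed player.* A player simulates the algorithm. In round $n$, for each query $x$ and each level $j$ with $3R_j\ge\ell_n$, it observes the values (8) at the nodes with $|x-\nu|_\infty\le2\delta_j$. There are at most 25 of these per level, and $j\le\log(1/\ell_n)$. It skips nodes already observed, and adds new nodes of level $j_0$ so that each round has a fixed number of observations. It is then told $Q_n$.

The player answers the queries with the sum (9) truncated to these levels. It can do so because, for large $A$, $Q_n$ determines all the cutoffs involved. If $|x-z|\ge\ell_n$, the value and derivatives it returns at $x$ are those of $f$.

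Let $N_n=O(n\lambda_n\log(1/\ell_n))$ bound the number of queries and nodes in the first $n$ rounds. For large $A$, and for all $n\ge1$,
$$N_n\le N_{n+1}\le\ell_n^{-a},\qquad\log^3(1/\ell_n)\le\ell_n^{-a}.$$
Let $\mathcal C_n$ be the event that $z$ is $\ell_n$-clear of all these queries and nodes. Let $\mathcal T_n$ be the event that the vector $y$ observed in the first $n$ rounds satisfies $\|y-\mu_z\|_z^2\le\ell_n^{-2a}$.

*Step 2: the likelihood is almost flat on $Q_n$.* Condition on $Q_n=Q$. This fixes $Q_0,\dots,Q_n$. The player's choices, up to and including those of round $n+1$, are then functions of its observations alone.

For this fixed strategy and any value of the parameter $z$, the chain rule shows that $y$ has density $P_z(y)$, computed for the nodes selected along $y$. Also, $\|y-\mu_z\|_z^2$ is the sum of the squared standardized innovations, which are independent standard Gaussians. Markov's inequality gives
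$$\mathbb P(\mathcal T_n^c)\le N_n\ell_n^{2a}\le\ell_n^a.\tag{10}$$

Fix $z_Q\in Q$ with irrational coordinates, so that it is not the position of a node. On $\mathcal C_n\cap\mathcal T_n$, Lemma 4 applies with $z'=z_Q$ and $\theta\le C\ell_n^{5a/2}$. The logarithm of the likelihood ratio is at most $C\ell_n^{a/2}$. For large $A$, therefore,
$$P_z(y)\le2P_{z_Q}(y).\tag{11}$$

*Step 3: the next generation stays clear.* Given $y$, the event $\mathcal C_{n+1}$ fails only if $z$ is within $\ell_{n+1}$ of one of at most $N_{n+1}^2$ known points and lines. These $z$ form a fraction at most $CN_{n+1}^2\ell_{n+1}/\rho_n$ of $Q$. Integrate (11), first over the uniform $z\in Q$ and then over $y$. This gives
$$\mathbb P(\mathcal C_n\cap\mathcal T_n\cap\mathcal C_{n+1}^c)\le CN_{n+1}^2\,\ell_{n+1}/\rho_n\le C\ell_n^{4a}.\tag{12}$$
Likewise $\mathbb P(\mathcal C_1^c)\le CN_1^2\ell_1/\rho_0$.

By (10) and (12), the probability that some $\mathcal C_n$ fails tends to 0 as $A\to\infty$. If none fails, the simulation is exact and $e_n\ge\exp(-A\tau^n)$ for all $n$. The law of $f$ depends on neither $A$ nor $\tau$. So the order is almost surely at most $\tau$, and we let $\tau$ decrease to 3/2 along a sequence. □

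## 5. QUASI-RANDOM ALGORITHMS CANNOT EXCEED ORDER 1

Random points avoid the large kinks of $h$. If the points are predictable, an adversary can put a kink through each of them. These kinks leave room to move the minimizer without changing any observed value.

**Theorem 3.** *Let $d\ge2$.*

*(i) For every deterministic algorithm using function values, there is a function $f(x)=h(x-x^*)$, with $h$ convex and homogeneous of degree 2 and $|v|^2/7\le h(v)\le2|v|^2$, such that*
$$e_n\ge\exp\big(-Cn^2\log(2\lambda_n)\big)\quad\text{for all }n\ge1.$$
*Here $C$ is absolute. In particular the order is at most 1, even if $\lambda_n$ grows exponentially.*

*(ii) Fix $L\ge1$. Consider the functions satisfying (1) with $p=2$, with $h$ convex, $|v|^2/L\le h(v)\le L|v|^2$, and with remainder at most $L|x-x^*|^3$ on $B(x^*,1)$. There are $\sigma_0,\lambda,c>0$, depending only on $d$ and $L$, and a deterministic algorithm with population $\lambda$ that achieves $e_n\le\exp(-cn^2)$ from any start within $\sigma_0$ of $x^*$.*

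The functions in (i) satisfy A.1, so Theorem 1 applies to each of them. Translating and scaling the construction puts $x^*$ within $\sigma_0$ of any prescribed start, and changes the bound by a constant factor. Thus (i) and (ii) match.

PROOF OF (i). Again it suffices to treat $d=2$.

Consider a finite set $S$ with heights $y(x)$, $x\in S$, and an apex $z$ that lies on no line through two points of $S$. The rays from $z$ through $S$ cut the plane into sectors. Their angles will always be less than $\pi/3$. Let $P$ be the function that is affine on each sector, vanishes at $z$ and equals $y$ on $S$.

The *kink* at a ray is $\langle g_+-g_-,\mathbf n\rangle$. Here $g_\pm$ are the gradients on its two sides, and $\mathbf n$ is the unit normal pointing to the $+$ side. If all kinks are nonnegative, $P$ is convex on every line that misses $z$, hence convex.

We build $(S_n,z_n,P_n)$ so that:

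- $S_n$ contains the queries of the first $n$ generations, each answered by $y(x)^2$, and heights never change;
- $z_n$ is $\ell_n$-clear of $S_n$;
- all kinks of $P_n$ are at least $\kappa_n$, and all its gradients have norm at most $1.2$.

For $S_0$ take a regular heptagon on the unit circle, with heights 1 and $z_0=0$. The gradients have norm $1/\cos(\pi/7)<1.12$, and the kinks equal $2\tan(\pi/7)$. We may take $\ell_0=1/5$ and $\kappa_0=1/10$.

The answers so far determine generation $n+1$, hence $S_{n+1}$. Put
$$\epsilon_n=\frac{\kappa_n}{32},\qquad\ell_{n+1}=\frac{\epsilon_n\ell_n}{|S_{n+1}|^2},\qquad\kappa_{n+1}=\frac{\kappa_n}{8\lambda_{n+1}}.$$

*Moving the apex.* Consider the strips of half-width $\ell_{n+1}$ around the lines through two points of $S_{n+1}$. They cover an area at most $2(\epsilon_n\ell_n)^2$ of the disc $B(z_n,\epsilon_n\ell_n)$. So this disc contains a point $z_{n+1}$ that is $\ell_{n+1}$-clear of $S_{n+1}$.

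Move the apex there, keeping the heights on $S_n$. No line through two points of $S_n$ is crossed, so the cyclic order of the rays is unchanged.

The old and new affine pieces of a sector agree on the line through its two data points. At $z_{n+1}$ they differ by at most $2\epsilon_n\ell_n$, and $z_{n+1}$ is at distance at least $\ell_n/2$ from that line. So each gradient changes by at most $4\epsilon_n$. Each unit normal changes by at most $2\epsilon_n$. Hence each kink changes by at most $16\epsilon_n=\kappa_n/2$.

*Answering the new queries.* The ray through a new point splits an old sector into two angles $\theta_1,\theta_2<\pi/3$. Consider the continuous function that vanishes outside this sector, is affine on both parts, and equals $-t$ at unit distance along the new ray. Its kink on that ray is $t(\cot\theta_1+\cot\theta_2)$. Choose $t$ so that this equals $\kappa_{n+1}$. Its two gradients, and its kinks on the two old rays, then have sizes $t/\sin\theta_i\le2\kappa_{n+1}$.

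Add these functions for all the new points, each built on the old sectors. This defines $P_{n+1}$ and the new heights, and preserves the old heights. The new kinks equal $\kappa_{n+1}$. The old ones are at least
$$\kappa_n/2-2\lambda_{n+1}\kappa_{n+1}=\kappa_n/4\ge\kappa_{n+1}.$$

Over all stages, the largest gradient norm increases by at most $\sum_n3\kappa_n/8<0.05$. The apex moves by less than $1/800$, so the angles stay below $\pi/3$. This completes the induction.

*The limit.* The points $z_n$ converge to a point $x^*$ with $|x^*-z_n|\le\ell_n/2$. The functions $P_n(z_n+\cdot)$ are convex, homogeneous of degree 1 and $1.2$-Lipschitz. A subsequence converges locally uniformly to a function $\gamma$ with the same properties, and $\gamma(x-x^*)=y(x)$ on every $S_n$.

Every unit vector is within $0.45$ of a point of $S_0-x^*$, where $\gamma=1$. Hence $0.4|v|\le\gamma(v)\le1.2|v|$. Take $h=\gamma^2$. On $f=h(\cdot-x^*)$ the algorithm makes exactly the queries above, so $e_n\ge\ell_n/2$.

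Finally, $\log(1/\kappa_n)\le C(n+1)\log(2\lambda_n)$ and $|S_n|\le7+n\lambda_n$. These give $\log(1/\ell_n)\le Cn^2\log(2\lambda_n)$. □

PROOF OF (ii). See Section 6.4.

## 6. THE DETAILED PROOFS

### 6.1 Proof of Lemma 2

The expectation of $(\det M)^2$ is $(d+2)!$ times the Gram determinant of $h,1,\partial_1h,\dots,\partial_dh$ for the uniform law on the shell. It suffices to show that these functions are linearly independent.

Suppose that $ah+b+\langle w,\nabla h\rangle=0$ almost everywhere on the shell. For almost every unit vector $u$,
$$a\,h(u)\,t^p+b+\langle w,\nabla h(u)\rangle\,t^{p-1}=0\quad\text{for }1\le t\le2.$$
The exponent $p$ differs from $0$ and from $p-1$, so $a=0$. Also $b=0$ unless $p=1$. In both cases, homogeneity gives $\langle w,\nabla h\rangle=-b$ almost everywhere in $\mathbb R^d$.

If $w\ne0$, then $h$ is affine on almost every line parallel to $w$. By continuity, $h(tw)=-bt$ for all real $t$. This contradicts $h(\pm w)>0$. So $w=0$, and then $b=0$. □

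### 6.2 Proof of Lemma 3

We use these standard properties of cubic splines [3]. The function $\mathsf B$ is $C^2$, nonnegative and supported in $[-2,2]^2$. The operator $S_\delta$ reproduces affine functions and maps $|x|^2$ to $|x|^2+2\delta^2/3$.

It follows that $|D^kS_\delta y(x)|\le C\delta^{-k}\max|y(\nu)|$ for $k\le2$, where the maximum is over $|x-\nu|_\infty\le2\delta$. If $\nabla H$ is $L$-Lipschitz, subtracting the tangent plane at $x$ gives
$$|D^k(S_\delta H-H)(x)|\le CL\delta^{2-k}\qquad(k\le2),\tag{13}$$
wherever the derivatives exist.

Let
$$K=\|\psi\|_{C^2(B(0,2))}+\sup_j\ \max_{|\nu-z|\le4R_j}|g_{j,\nu}|/j .$$
Level $m$ of $\psi$ involves $O(4^m)$ Gaussians on $B(0,2)$. The first term therefore has mean at most $C\sum_m(m+1)^{-3/2}$. The second exceeds $t$ with probability at most $\sum_jC4^je^{-t^2j^2/2}$. So $K$ is below an absolute constant with probability at least 1/2. We work on this event.

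The function $H(v)=h(v)-|v|^2$ satisfies $|D^kH(v)|\le C\alpha|v|^{2-k}$ for $k\le2$ and $v\ne0$. On the shell of level $j$, the nodes involved lie within $4R_j$ of $z$, and their noise is at most $C\alpha R_j^3=C\alpha\delta_j^2$. By (13), the error $E_j=S_{\delta_j}y_j-h(\cdot-z)$ satisfies there
$$|E_j|\le C\delta_j^2,\qquad|DE_j|\le C\alpha\delta_j,\qquad|D^2E_j|\le C\alpha.$$
So $(\chi_j-\chi_{j+1})E_j$ is $O(R_j^3)$, its gradient is $O(R_j^{3/2})$, and its Hessian is at most $C(\alpha+R_j)$. The shells have bounded overlap. The outer error $(1-\chi_{j_0})(|x|^2-h(x-z))$ has Hessian at most $C(\alpha+\rho_0/R_{j_0})$.

The weights in (9) sum to 1 away from $z$, and $f(z)=0$. Hence $f(x)=h(x-z)+O(|x-z|^3)$, and $f$ is $C^1$ with $\nabla f(z)=0$. Away from $z$ it is $C^2$, and
$$\|D^2f-2I\|\le C(\alpha+R_{j_0}+\rho_0/R_{j_0}).$$
Choose $\alpha$, $j_0$ and then $\rho_0$ so that this is at most 1 and $h(v)\ge|v|^2/2$. Since $\nabla h$ is Lipschitz, A.1 holds. □

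### 6.3 Proof of Lemma 4

Write the nodes as $(j_i,\nu_i)$, with $\nu_i-z=r_iu_i$ and $|u_i|=1$. Put
$$\Delta=z-z',\qquad\epsilon=|\Delta|/\ell\le1,\qquad\eta=\ell/\log(1/\ell).$$
The observed vector is $\mu_z+A_z(\xi,g)$, where $\mu_{z,i}=r_i^2$ and
$$[A_z(\xi,g)]_i=\alpha r_i^2\big(\psi_\xi(u_i)+(r_i/j_i)\,g_i\big),\qquad r_i/j_i\ge\eta .$$
Here $\psi_\xi$ is the function $\psi$ with coefficients $\xi$. Since $\Sigma_z=A_zA_z^*$, the norm $\|b\|_z$ is the least $\ell^2$ norm of a vector $(\xi,g)$ with $A_z(\xi,g)=b$.

*Step 1: moving $z$ acts as a small Lipschitz change of the angular profile.* Let $H$ be homogeneous of degree 2 with an $L$-Lipschitz gradient. Then $H(\nu_i-z')-H(\nu_i-z)=r_i^2\varphi_i$, where
$$\varphi_i=H(u_i+\Delta/r_i)-H(u_i).$$
On a line at distance $\ell'\ge\ell$ from $z$, polar coordinates satisfy $1/r=\langle u,\mathbf n\rangle/\ell'$ for a unit normal $\mathbf n$. Since $z$ is $\ell$-clear, this gives $|1/r_i-1/r_k|\le|u_i-u_k|/\ell$.

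For $|u|\le1$ and $0\le t\le1/\ell$, the function $H(u+t\Delta)-H(u)$ is $L\epsilon$-Lipschitz in $u$ and $2L|\Delta|$-Lipschitz in $t$. Therefore
$$|\varphi_i|\le3L\epsilon,\qquad|\varphi_i-\varphi_k|\le3L\epsilon\,|u_i-u_k|.\tag{14}$$

*Step 2: such a change has small norm.* We show that (14) implies
$$\big\|(r_i^2\varphi_i)_i\big\|_z\le CL\epsilon\sqrt N\,\eta^{-1/2}\log^2(1/\eta).\tag{15}$$
Extend $u_i\mapsto\varphi_i$ to a function $\varphi$ on $\mathbb R^2$ with the same two bounds. Let $m_*$ be the least integer with $4^{-m_*}\le\eta$, and write
$$\varphi=S_1\varphi+\sum_{m=1}^{m_*}\big(S_{2^{-m}}\varphi-S_{2^{1-m}}\varphi\big)+\big(\varphi-S_{2^{-m_*}}\varphi\big).$$

By spline refinement, $S_{2\delta}\varphi=S_\delta\tilde\varphi$, where $\tilde\varphi(\nu)$ is a convex combination of values of $\varphi$ within $3\delta$ of $\nu$. So the term of level $m$ is a combination of the functions $\mathsf B(2^m\cdot-\nu)$ with coefficients at most $CL\epsilon2^{-m}$.

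At most $16N$ of these functions are nonzero at some $u_i$, and we discard the others. The levels $0,\dots,m_*$ are then reproduced at all the $u_i$ by $\alpha\psi_\xi$, with
$$|\xi|\le CL\epsilon\sqrt N\,2^{m_*}(m_*+1)^2.$$
The last term is at most $CL\epsilon2^{-m_*}$. It is reproduced by noise coordinates with $|g|\le CL\epsilon\sqrt N\,2^{-m_*}/\eta$. This proves (15).

*Step 3: comparison of the two Gaussian laws.* Apply (15) to $H(v)=|v|^2$, and to $H(v)=\alpha|v|^2\psi_\xi(v/|v|)$ for $\xi\in\ell^2$. In the second case $L\le C|\xi|$. The noise amplitudes in (8) change by a relative amount at most $7\epsilon$ when $z$ is replaced by $z'$. If $C_1$ is large enough, we obtain
$$\|\mu_{z'}-\mu_z\|_z\le\theta,\qquad\big\|\Sigma_z^{-1/2}(A_{z'}-A_z)\big\|_{\rm op}\le\theta .$$

Use the variable $w=\Sigma_z^{-1/2}(y-\mu_z)$. The first law becomes standard. The second has a mean of norm at most $\theta$, and covariance eigenvalues in $[(1-\theta)^2,(1+\theta)^2]$. Hence
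$$\log\frac{P_z(y)}{P_{z'}(y)}\le N\theta+\frac12\Big(\frac{(|w|+\theta)^2}{(1-\theta)^2}-|w|^2\Big)\le C\theta(N+|w|^2).\qquad\square$$

### 6.4 Proof of Theorem 3(ii)

Constants here depend only on $d$ and $L$. Call a cube *$\beta$-flat* if any two subgradients of $h$ at points of the cube differ by at most $\beta$. The algorithm finds flatter and flatter cubes by subdivision, and uses them to locate $x^*$.

*Subdivision.* Let $K=72d^2$. Take a $\beta$-flat cube of half-side $\delta$, and its grid of step $s=\delta/K$. Suppose that $h$ is known on this grid within $\beta s/K$. At an interior grid point $w$, put
$$\Lambda(w)=\sum_k\big(h(w+s\mathbf e_k)+h(w-s\mathbf e_k)-2h(w)\big).$$
Along each grid line, the $2K-1$ second differences sum to at most $\beta s$. So the average of $\Lambda$ is at most $d\beta s/K$. The point $w$ that minimizes the observed $\Lambda$ therefore satisfies $\Lambda(w)\le9d\beta s/K$.

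Subtract from $h$ a supporting plane at $w$. By convexity, the result lies between $0$ and $\Lambda(w)$ on the convex hull of the points $w\pm s\mathbf e_k$. On the cube of center $w$ and half-side $s/(2d)$, each coordinate of its subgradients is thus at most $2\Lambda(w)/s$ in absolute value. This smaller cube is $\beta/2$-flat.

*Initial cubes.* Center cubes of small half-side $\delta_0$ on a $\delta_0$-net of the unit sphere. They are $\beta_0$-flat for a constant $\beta_0$. A subgradient $g$ at $u$ satisfies $\langle g,u\rangle=2h(u)$. So, if $\delta_0$ is small, for every unit vector $v$ there is a cube on which all subgradients satisfy
$$\langle g,v\rangle\ge1/L.\tag{16}$$
Each cube is subdivided once per generation. After $n$ generations, the cubes have half-side $\delta_n=\delta_0(2dK)^{-n}$, are $\beta_n$-flat with $\beta_n=2^{-n}\beta_0$, and still satisfy (16).

*One generation.* Put $t_n=c_1\beta_n\delta_n$, with $c_1$ small. Suppose that $|X_n-x^*|\le\sigma_n\le t_n^4$. For $R=\sigma_n/t_n^2$ and $|u|\le2$, expansion (1) gives
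$$\big(f(X_n+Ru)-f(X_n)\big)/R^2=h(u)+O(t_n^2).$$
This is accurate enough for the subdivision. At the center $u_i$ of each current cube it gives $h(u_i)$ within $O(t_n^2)$. Differences of step $\delta_n$ give a subgradient $g_i$ at $u_i$ within $O(\beta_n)$.

Now let $r=\sigma_n/t_n$ and $b=(x^*-X_n)/r$, so that $|b|\le t_n\le\delta_n$. By flatness,
$$\big(f(X_n+ru_i)-f(X_n)\big)/r^2=h(u_i)-\langle g_i,b\rangle+O(\beta_nt_n).$$
Choose $\hat b$ with $|\hat b|\le t_n$ to minimize the largest residual in these equations, using the estimated $h(u_i)$ and $g_i$. Then $|\langle g_i,\hat b-b\rangle|\le C\beta_nt_n$ for all $i$. By (16), $|\hat b-b|\le C\beta_nt_n$. So $X_{n+1}=X_n+r\hat b$ is within $\sigma_{n+1}:=C\beta_n\sigma_n$ of $x^*$.

Thus $\sigma_n\le\sigma_0C^n2^{-n(n-1)/2}$. If $\sigma_0$ is small, the condition $\sigma_n\le t_n^4$ holds for all $n$. Each generation uses a bounded number of evaluations, including one at $X_n$. □

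## 7. DISCUSSION AND CONCLUSIONS

The guarantee of [2], global order 3/2 with $\Theta(d^2)$ evaluations per generation, needs neither a quadratic optimum nor a continuous function. On the class A.1 in dimension at least 2, the optimal order is exactly 3/2. It is reached without derivatives, and derivatives do not improve it.

On this class, derandomization has the opposite effect to the one suggested in [2]. For each function, almost every seed gives order at least 3/2. For each seed, some convex function reduces the order to at most 1.

Three limits should be kept in mind. First, both lower bounds use non-quadratic profiles $h$. At a smooth nondegenerate minimum, Newton's method with deterministic finite differences has order 2 [11]. Second, the results are asymptotic and assume exact arithmetic. The wait for a successful run may grow exponentially with the dimension, or faster. Third, we have determined the optimal order per generation, and we do not know the smallest population that attains it.
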